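# A Short Proof of the Equilibrium Structure in a Marriage Market with Pre-Marital Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuvalekar (2026) characterizes the all-match and semi-assortative equilibria of a search model of marriage with two skill levels, affine investment costs and submodular payoffs, when high-skilled agents accept every partner. I give a shorter proof. Written in terms of the odds of investing, the condition for a symmetric equilibrium is one strictly monotone equation that covers both acceptance regimes. Away from a knife-edge, the two forms of asymmetric all-match equilibrium are instances of a single profile, so they cannot coexist. The proof uses neither derivatives nor convexity. The only case of the original statement that it omits is a full-investment corner, where that statement is false.

## 1. Introduction

Men and women with identical opportunities may acquire different skills before they marry. Which patterns of investment can arise when finding a spouse takes time? Kuvalekar (2026) answers this question in a model with non-transferable utility. This note gives a simpler proof of that answer.

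In the model, each agent chooses a high or a low skill and then searches at random for a partner. Payoffs are submodular, and search is slow enough that high-skilled agents accept everyone. An equilibrium is *all-match* (AM) if every meeting ends in marriage. It is *semi-assortative* (SA) if the low-skilled of both genders reject each other.

The main theorem, Proposition 1 of that paper, describes the equilibria in these two classes. There is exactly one symmetric equilibrium, and an explicit inequality determines its class. If it is AM, then outside a knife-edge it has at most one mirror-image pair of asymmetric companions. In these, one gender invests either fully or not at all.

The original proof treats the two regimes separately. It locates the point where they meet, finds a root of the SA indifference condition beyond that point, and differentiates to obtain convexity and hence uniqueness. Three more arguments order the two symmetric cutoffs, show that the two symmetric regimes cannot coexist, and show that the two asymmetric forms cannot coexist.

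I replace these steps with two observations. First, an interior symmetric cutoff $x$ must solve

$$(1-a)\frac{x}{1-x}+q(x)=b .$$

Here $a$ and $b$ are constants, and $q$ is the option value of rejecting a low-skilled partner. Unless full investment is an equilibrium, $a<1$ and the left side rises strictly from zero to infinity. Existence, uniqueness, the regime and the order of the cutoffs can all be read from this equation. Second, outside the knife-edge, the cutoffs of an asymmetric AM equilibrium are $b$ and $a$, truncated to $[0,1]$. There is only one candidate, so no coexistence argument is needed.

The original statement needs one correction. It fails when full investment is an equilibrium and a low-skilled agent facing an entirely high-skilled pool would be selective (Remark 1). The original proof treats interior cutoffs and leaves the corners to the reader. I prove the theorem at every other parameter value it covers.

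I also reprove the accompanying results on skill premia, fragility and wages, keeping their original numbers. One uniqueness claim in the result on wages is narrowed, as Section 6 explains.

Section 2 reviews earlier work and Section 3 recalls the model. Sections 4–6 state the results, Section 7 concludes, and the Appendix contains all proofs.

## 2. Related Literature

The model and the propositions are due to Kuvalekar (2026), whose proof is the only earlier one I know. I retain several of its ideas: subtracting the two indifference conditions to exclude interior asymmetric profiles, the shape of the payoffs constructed for Proposition 2, the computation behind Proposition 4, and the continuity argument for the household game. What I add is the monotone equation, the single asymmetric candidate, and one bound (Lemma 1) that yields both existence results for asymmetric equilibria.

The reservation-value equation used below is standard. See McCall (1970) for job search and Burdett and Coles (1997) for marriage. Burdett and Coles (2001) add self-improvement to a marriage market with search. Unequal investment by identical groups appears in Hadfield (1999) and in Mailath, Samuelson and Shaked (2000).

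The link between steep best responses, instability and asymmetry is also known. Dekel and Pauzner (2018) develop it for two-player Bayesian games with strategic substitutes. Bramoullé, Kranton and D'Amours (2014) study stability and corner equilibria under truncated linear best responses. Hefti (2017) separates multiplicity of symmetric equilibria from existence of asymmetric ones. In the present model, the best response need not be monotone once low-skilled agents become selective. The proofs below invoke no result from any of these papers.

## 3. Model

Each gender has unit mass, with types uniform on $[0,1]$. Before searching, an agent of type $x$ either pays $x+c$ for skill $H$ or keeps skill $L$ at no cost, where $c>0$.

Singles earn nothing, discount at rate $r>0$, and meet a random single of the other gender at rate $\lambda>0$. Skills are observed, and marriage requires mutual consent. An agent of skill $s$ who marries one of skill $s'$ receives $\phi_{ss'}$. Each departing agent is replaced by a newborn of the same type and gender.

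**Assumption 1.** $\phi_{HH}\ge\phi_{HL}\ge\phi_{LH}\ge\phi_{LL}\ge 0$.

The last inequality says that marriage is no worse than staying single. It is implicit in Kuvalekar (2026), whose proof takes $\phi_{LL}$ to be positive.

### 3.1 Equilibrium

Strategies are stationary. Each agent chooses the skill with the higher search value net of cost. She accepts a partner whose match payoff exceeds her search value and rejects one whose payoff falls below it. Search values do not depend on type, so each gender invests up to a cutoff. The cutoffs $(x_m,x_w)$ are also the high-skill shares of the two pools.

As in Kuvalekar (2026), "equilibrium" means an equilibrium in one of three classes.

- **AM:** every meeting on the equilibrium path ends in marriage.
- **SA:** high-skilled agents accept everyone. Both genders have low-skilled members, who strictly prefer to reject low-skilled partners.
- **Positive assortative:** agents marry only their own skill. Condition $(\star)$ below eliminates this class.

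I also follow that paper's off-path convention. If an entire gender invests, a member who deviates to $L$ obtains the better of two values: that of marrying the first person met, and that of waiting for a high-skilled partner.

An equilibrium is *symmetric* if $x_m=x_w$. It is then called SYM AM or SYM SA, according to its class.

## 4. Analysis

Write

$$\beta=\frac{\lambda}{r+\lambda},\qquad \Delta=\phi_{HH}+\phi_{LL}-\phi_{HL}-\phi_{LH},$$

$$\Delta_h=\phi_{HL}-\phi_{LL},\qquad \eta=\phi_{LH}-\phi_{LL}.$$

The *standing assumptions* are those of the original analysis: Assumption 1, submodularity ($\Delta\le0$), and

$$\lambda(\phi_{HH}-\phi_{HL})<r\phi_{HL}.\tag{$\star$}$$

### Closed-form cutoff candidates

Let $z^+=\max\{z,0\}$ and $[z]=\min\{z^+,1\}$. Put

$$a=\beta(\phi_{HH}-\phi_{LH})-c,\qquad b=\beta(\phi_{HL}-\phi_{LL})-c,\qquad k=b-a=-\beta\Delta .$$

In this notation, the three candidate cutoffs of Kuvalekar (2026) are

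$$x_A=\left[\frac{b}{1+k}\right],\qquad \underline x=[a],\qquad \bar x=[b].$$

Up to exchanging the genders, an asymmetric equilibrium has *full investment from one side* (FIOS) if its cutoffs are $(1,\underline x)$. It has *no investment from one side* (NIOS) if they are $(\bar x,0)$. The profile $(1,0)$ can fit both descriptions. As in the original, it is counted only once, and I label it FIOS.

### Equilibrium structure

**Proposition 1 (Equilibrium structure).** *Maintain the standing assumptions, and exclude the corner in which both $x_A=1$ and $\lambda\eta>r\phi_{LL}$.*

1. *There is exactly one symmetric equilibrium. If $\lambda x_A\eta\le r\phi_{LL}$, it is SYM AM with cutoff $x_A$. If not, it is SYM SA with a cutoff strictly below $x_A$.*
2. *Let SYM AM exist and $1+\beta\Delta\ne0$. Up to exchanging the genders, any asymmetric equilibrium is AM, has cutoffs $(\bar x,\underline x)$, and is FIOS or NIOS. Hence the equilibrium set is exactly one of the following: SYM AM alone; SYM AM and a mirror-image pair of FIOS equilibria; SYM AM and a mirror-image pair of NIOS equilibria.*

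**Remark 1 (The excluded corner).** Part 1 is false at every point of this corner. There $a\ge1$, so $(1,1)$ is a symmetric equilibrium, whereas Part 1 would make the only symmetric cutoff smaller than $1$.

Uniqueness itself can fail. Take $r=\lambda=1$, $c=12$ and $(\phi_{HH},\phi_{HL},\phi_{LH},\phi_{LL})=(58,32,30,1)$, which satisfy the standing assumptions. Against a high-skill share $y>1/29$, low-skilled agents are selective and the optimal cutoff is $[4+13y-30y/(1+y)]$. Its fixed points are $1/2$, $2/3$ and $1$.

**Remark 2 (The equilibrium classes).** The three classes leave out profiles in which only one gender's low-skilled agents are selective. Part 2 does not extend to such profiles.

Take $r=\lambda=c=1$ and payoffs $(4,4,2,2/3)$. Then SYM AM exists at $2/5$. At cutoffs $(3/5,1/4)$ with no low–low marriages, high-skilled agents have value $2$, low-skilled women $3/4$, and low-skilled men $2/5$. Both cutoffs are therefore optimal. Low-skilled women optimally reject low-skilled men, who would accept them.

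The next two results concern the skill premium. An economy has a *higher skill premium* than another if $\phi_{LL}$ is the same and the other three payoffs are weakly larger.

**Proposition 2 (Higher skill premia).** *Fix $r,\lambda,c$. For any payoffs satisfying Assumption 1, some economy with a higher skill premium satisfies the standing assumptions and has a FIOS equilibrium.*

The original places further hypotheses on the initial economy. They are not needed for this conclusion.

**Proposition 3 (Rising investment).** *Maintain the standing assumptions, and let the payoffs be differentiable in a parameter $\tau$, with $\Delta_h'\ge|\Delta'|$. Then $x_A$ and $\underline x$ are continuous and non-decreasing in $\tau$. Moreover, $x_A'>0$ wherever $x_A$ is interior and $\Delta_h'>|\Delta'|$.*

## 5. Equilibrium Selection

Let $\ell(y)=b-ky$. When everyone accepts everyone, one round of best responses is the map

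$$\Theta(x_m,x_w)=\big([\ell(x_w)],[\ell(x_m)]\big).$$

Kuvalekar (2026) adapts the following notion from Onuchic and Ray (2023). An AM equilibrium $(x_m,x_w)$ is *fragile* if there are $\delta,\zeta>0$ with this property: whenever $|\epsilon|<\delta$ and $(x_m+\epsilon,x_w-\epsilon)\in[0,1]^2$, each coordinate of $\Theta(x_m+\epsilon,x_w-\epsilon)$ is at least $(1+\zeta)|\epsilon|$ away from its equilibrium value.

**Proposition 4 (Fragility selection).** *Maintain the standing assumptions and let $1+\beta\Delta\neq0$. If SYM AM and an asymmetric AM equilibrium both exist, the first is fragile and the second is not.*

The original requires the asymmetric equilibrium to have one interior cutoff. This statement also covers $(1,0)$.

## 6. Microfoundation from Household Maximization

In the household game of Kuvalekar (2026), spouses with wages $t_m,t_w$ simultaneously choose market hours $e_m,e_w\in[0,1]$. Spouse $i$ receives

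$$\psi(t_me_m+t_we_w,\;2-e_m-e_w)-\kappa(1-e_i).$$

The game is assumed to have a unique Nash equilibrium, whose utilities are the match payoffs. Beyond uniqueness, I use only continuity of the utilities. The value $-\infty$ is allowed on the boundary, to accommodate logarithms.

Fix the low-skill wage $t_l>0$ and let the high-skill wage $t\ge t_l$ vary.

**Proposition 5 (Wages).** *Suppose that Assumption 1 holds at every $t\ge t_l$, that $\Delta(t)\to-\infty$, and that $\underline x(t)\in(0,1)$ for all large $t$.*

1. *There is $t^*\in(t_l,\infty)$ such that, for every $t>t^*$, the standing assumptions hold and a FIOS equilibrium coexists with the unique symmetric equilibrium.*

*At wages where the standing assumptions hold, the following are also true.*

2. *If $1+\beta\Delta>0$, there is no asymmetric AM equilibrium. If in addition $\lambda x_A\eta\le r\phi_{LL}$, SYM AM is the only equilibrium. Both inequalities hold for $t$ close to $t_l$.*
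3. *Whenever FIOS exists, $\underline x<x_A$. If $\Delta_h'(t)\ge|\Delta'(t)|$ for all $t$, both cutoffs are continuous and non-decreasing in $t$.*

The hypotheses are contained in conditions (C1) and (C3) of the original. Its conditions (C2) and (C4) are not needed.

Part 2 is narrower than the original wording, which asserts uniqueness whenever $1+\beta\Delta>0$. The argument given there excludes only asymmetric AM equilibria, and that inequality alone does not exclude asymmetric SA equilibria. For instance, lower $\phi_{LL}$ to $1/3$ in Remark 2. Then $(3/5,1/4)$ is an SA equilibrium although $1+\beta\Delta=1/6$.

## 7. Conclusion

The AM and SA regimes differ by one term, the option value of rejecting a low-skilled partner. That value increases with the high-skill share, as do the odds of investing. When full investment is not an equilibrium, this common monotonicity determines the symmetric equilibrium. When it is, the odds no longer enter with a positive coefficient, and several symmetric equilibria can appear.

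## A. Appendix: Proofs

### A.1 The equilibrium conditions

Consider an agent facing a pool with high-skill share $y$. The expected discount factor until her next meeting is $\beta$. High-skilled partners are always accepted, since nothing better can come.

A high-skilled agent's value is at most $\beta\phi_{HH}$, which is below $\phi_{HL}$ by $(\star)$. She therefore accepts everyone, and only the AM and SA classes remain. In either class, a low-skilled agent is never refused by someone she would accept. By convention, the same holds for a deviator. So the values satisfy

$$V_H=\beta\big(y\phi_{HH}+(1-y)\phi_{HL}\big),\qquad V_L=\beta\big(y\phi_{LH}+(1-y)\max\{\phi_{LL},V_L\}\big).$$

Waiting for a high-skilled partner gives a low-skilled agent $R(y)=\lambda y\phi_{LH}/(r+\lambda y)$. Thus $V_L\ge R(y)$, and the second equation gives $V_L=R(y)$ whenever $V_L>\phi_{LL}$. Hence $V_L$ may be replaced by $R(y)$ inside the maximum.

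Define the option value of rejection by

$$q(y)=\beta\big(R(y)-\phi_{LL}\big)^+ .$$

It is continuous and non-decreasing, with $q(0)=0$. Rejection is strictly optimal exactly when $q(y)>0$, that is, when $\lambda y\eta>r\phi_{LL}$.

Subtracting the two values gives

$$g(y):=V_H-V_L-c=ay+\big(b-q(y)\big)(1-y)=\ell(y)-(1-y)q(y).\tag{1}$$

Type $x$ gains $g(y)-x$ by investing, so the cutoffs are optimal exactly when

$$x_m=[g(x_w)],\qquad x_w=[g(x_m)].\tag{2}$$

A solution of (2) is an AM equilibrium exactly when some cutoff equals $1$ or $q$ vanishes at both cutoffs. It is an SA equilibrium exactly when both cutoffs are below $1$ and $q$ is positive at both.

### A.2 Proof of Proposition 1

If $a\ge1$, then $x_A=1$, and the exclusion of the corner gives $q\equiv0$. So $g=\ell\ge a\ge1$, the only equilibrium is $(1,1)$, and both parts hold. From now on, let $a<1$.

**Part 1.** Since $g(1)=a<1$, a symmetric cutoff lies in $[0,1)$. On that interval, (1) reads

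$$g(x)-x=(1-x)\big(b-\Psi(x)\big),\qquad \Psi(x):=(1-a)\frac{x}{1-x}+q(x).\tag{3}$$

The function $\Psi$ is continuous and increases strictly from $\Psi(0)=0$ to infinity. So $x=[g(x)]$ is equivalent to $\Psi(x)=b^+$, which has exactly one solution $\hat x$.

The first term of $\Psi$ equals $b^+$ at $x_A$. If $q(x_A)=0$, then $\hat x=x_A$ and the equilibrium is AM. If $q(x_A)>0$, then $\Psi(x_A)>b^+$, so $\hat x<x_A$. The first term of $\Psi(\hat x)$ is then below $b^+$, so $q(\hat x)>0$ and the equilibrium is SA.

**Part 2.** Let an equilibrium have cutoffs $x>y$. Because $x>0$ and $y<1$, (2) gives $g(x)\le y<x\le g(y)$. In particular $g(y)>y$, so (3) yields

$$y<\hat x\le x_A.\tag{4}$$

When SYM AM exists, it follows that $q(y)\le q(x_A)=0$. The equilibrium is therefore not SA, and must be AM.

In any AM equilibrium with $x>y$ we have $(1-x)q(x)=0$, and so

$$a\le\ell(x)=g(x)\le y<x\le g(y)\le\ell(y)\le b.\tag{5}$$

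Thus $\underline x\le y$ and $x\le\bar x$. If both cutoffs were interior, then $x=\ell(y)$ and $y=\ell(x)$. Subtracting would give $k=1$, the excluded knife-edge. Two cases remain.

- If $x=1$, then $\bar x=1$ and $y=[g(1)]=\underline x$.
- If $y=0$, then $\underline x=0$ and $x=[g(0)]=\bar x$.

In both cases $(x,y)=(\bar x,\underline x)$, and the profile is FIOS or NIOS. Its mirror image is an equilibrium by symmetry. ∎

For later use, note that the derivation of (5) needs only the standing assumptions. Since $\ell(y)-\ell(x)=k(x-y)$, it shows that

$$\text{an asymmetric AM equilibrium requires } a<1,\quad b>0,\quad k\ge1.\tag{6}$$

### A.3 Proof of Proposition 2

**Lemma 1.** *Suppose Assumption 1 holds, $0<a<1$, and $\beta(1-\beta)\eta\ge2+c$. Then the standing assumptions hold and $(1,a)$ is a FIOS equilibrium.*

*Proof.* Put $D=\beta(\phi_{HH}-\phi_{HL})$. Then $k=\beta\eta-D$ and $D\le a+c<1+c$. Also $q\le\beta^2\eta$, because $R\le\beta\phi_{LH}$ and $\phi_{LL}\ge0$. Therefore

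$$k-1-q(a)>\beta(1-\beta)\eta-2-c\ge0 .$$

In particular $\Delta<0$. Moreover $D<1+c<(1-\beta)\eta\le(1-\beta)\phi_{HL}$, which gives $(\star)$.

By (1), $g(1)=a$ and $g(a)-1=(1-a)\big(k-1-q(a)\big)>0$. So $(1,a)$ solves (2). ∎

To prove the proposition, keep $\phi_{LL}$ and set

$$\phi_{LH}=M,\qquad \phi_{HH}=\phi_{HL}=M+\frac{c+1/2}{\beta}.$$

Then $a=1/2$ and $\eta=M-\phi_{LL}$. For large $M$, the skill premium is higher than in the initial economy and Lemma 1 applies. ∎

### A.4 Proof of Proposition 3

We have $a'=\beta(\Delta_h'+\Delta')\ge0$ and $b'=\beta\Delta_h'\ge0$. So $\underline x=[a]$ is non-decreasing. So is $x_A$, which equals $1$ when $a\ge1$ and otherwise satisfies

$$\frac{x_A}{1-x_A}=\frac{b^+}{1-a}.$$

If $x_A$ is interior and $\Delta_h'>|\Delta'|$, then $b>0$ and $b'>0$, so these odds have a positive derivative. Continuity is immediate from the definitions of the cutoffs. ∎

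### A.5 Proof of Proposition 4

By (6) and the exclusion of the knife-edge, $a<1$, $b>0$ and $k>1$. So $x_A$ is an interior fixed point of $\ell$. Near $(x_A,x_A)$, the map $\Theta$ sends the perturbation $(\epsilon,-\epsilon)$ to $(k\epsilon,-k\epsilon)$. Hence SYM AM is fragile, with $\zeta=k-1$.

The asymmetric equilibrium is $(\bar x,\underline x)$ or its mirror image. If $b>1$, then $\ell(\underline x)$ equals either $b$ or $1+(1-a)(k-1)$, and so exceeds $1$. If $b\le1$, then $\ell(\bar x)=b(1-k)<0$.

In both cases, one coordinate of $\Theta$ is constant near the equilibrium. Small perturbations that move the two cutoffs toward each other are feasible, so the equilibrium is not fragile. ∎

### A.6 Proof of Proposition 5

**Part 1.** Assumption 1 gives $\eta\ge-\Delta$, so $\eta\to\infty$. Also $0<a<1$ for large $t$. Hence Lemma 1 applies at every $t$ above some $t^*>t_l$. At those wages $x_A<1$, so Proposition 1 supplies the unique symmetric equilibrium.

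**Part 2.** The inequality $1+\beta\Delta>0$ says that $k<1$, so (6) excludes asymmetric AM equilibria. If also $\lambda x_A\eta\le r\phi_{LL}$, Proposition 1 leaves only SYM AM.

It remains to treat $t$ near $t_l$. The household's best-response inequalities pass to the limit, so any limit of household equilibria as $t\to t_l$ is an equilibrium at $t_l$. By compactness and uniqueness, the match payoffs are continuous at $t_l$.

At $t_l$ all four payoffs coincide, so $a=b=-c$. For nearby wages, therefore, $k<1$ and $b<0$. The latter gives $x_A=0$, and both inequalities hold.

**Part 3.** If FIOS exists, then $a<1$ by (6), and (4) gives $\underline x<x_A$. The remaining claim follows from the proof of Proposition 3, with $\tau=t$. ∎
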